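# Infinite-Dimensional Quadratic Optimization: The Optimal Number of LQ Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic problem with $m$ convex quadratic constraints in a Hilbert space is considered. Starting near the central trajectory, the short-step algorithm of Faybusovich and Moore reduces the duality gap by a factor $e^L$ by solving $O(m^{3/2}L)$ unconstrained linear-quadratic (LQ) problems. We study deterministic methods which access the data through polynomially many LQ problems and evaluations of functions and gradients. Other computations are not counted. For large $m$ and $C\ln m\le L\le m$, the optimal number of LQ problems is shown to be of order $mL/\ln m$. The optimal number of different Hessians in these problems (of Riccati equations, in the control setting) is of order $L/\ln m$. One algorithm attains both bounds.

**Key Words.** Quadratic constraints, Lower complexity bounds, Riccati equations, Path-following algorithms.

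**AMS Classification.** 90C20, 90C60, 49N10.

## 1. Introduction

In [6], Faybusovich and Moore carried the path-following scheme of Nesterov and Nemirovsky [11] over to convex problems with $m$ quadratic constraints in a Hilbert space. A reduction of the duality gap by a factor $e^L$ takes $O(\sqrt m\,L)$ Newton steps. In their control application each step consists of one Riccati equation, $m+1$ LQ problems which share this equation, and an $m\times m$ linear system. If the constraints are linear, the same $m+1$ LQ problems serve for every accuracy. It is therefore natural to ask how often this work has to be repeated when the constraints are quadratic.

In this paper we show that it has to be repeated whenever the gap falls by a fixed power of $m$, and no more often. Let $m$ be large and $C\ln m\le L\le m$. Consider deterministic methods which learn the data from polynomially many LQ problems and evaluations. Each such method must solve $\Omega(mL/\ln m)$ LQ problems, even if it chooses their weights and linear terms freely and receives exact answers (Theorem 3.1). We also describe an algorithm attaining this bound (Theorem 4.1). In this setting the count in [6] can thus be improved by a factor of order $\sqrt m\ln m$ and no further.

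The closest earlier results known to us are the following. Cutting-plane methods [8], [12] maximize the dual function using $O(m(L+\ln m))$ LQ problems. They are optimal for general concave functions [8], but that lower bound uses nonsmooth functions, and Theorem 4.1 shows that it fails here. Lower bounds for matrix–vector products [1], [5], [7] concern one fixed matrix. Applied to the $m\times m$ system, they cannot give more than $m$ LQ problems, whereas our bound reaches the order $m^2/\ln m$. Some upper restriction on $L$ is to be expected, since for one ball constraint $O(\ln\ln(1/\varepsilon))$ linear systems suffice [13].

We use the resisting oracle and the tridiagonal examples of [7], [8], the decay of inverses of band matrices [4], and symmetric backward error corrections as in [3]. The new ingredient is a construction which uses the same constraints for a succession of hard linear systems, each invisible until the preceding one has been solved. The upper bound combines Nesterov's accelerated method [10] with a fixed preconditioner, as was done for $\ell_p$ regression in [2].

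## 2. LQ Problems, Methods, and Adversaries

Let $H$ be a separable infinite-dimensional real Hilbert space. It plays the role of the subspace $X$ of [6]. Consider the problem
$$q_0(x)\to\min,\qquad q_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$
where the $q_i$ are continuous convex quadratic functions with Hessians $Q_i$. We assume that the feasible set is bounded and that $Q_0+\dots+Q_m$ has a bounded inverse. Set
$$Q(\lambda)=\sum_{i=0}^m\lambda_iQ_i,\qquad f_\beta=\beta q_0-\sum_{i=1}^m\ln(-q_i).$$
As in [6], we are given $\beta_0>0$ and a strictly feasible point $x_0$ with Newton decrement
$$\delta_{\beta_0}(x_0)=\sup_{\xi\neq0}\frac{Df_{\beta_0}(x_0)\cdot\xi}{D^2f_{\beta_0}(x_0)(\xi,\xi)^{1/2}}\le\frac13 .$$
The task is to find a feasible point whose cost is within $\varepsilon$ of the minimum. Set
$$L=\ln\frac{m}{\beta_0\varepsilon}.$$

Two kinds of *calls* are available.

- An *evaluation* at $x\in H$ returns $q_i(x)$ and $\nabla q_i(x)$ for all $i$.
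- An *LQ problem* with *weight* $\lambda\in(0,\infty)^{m+1}$ and linear term $v\in H$ returns $Q(\lambda)^{-1}v$.

A *method* is an arbitrary deterministic rule which chooses the next call, or the output, from the preceding answers.

We first show that sufficiently accurate answers can be turned into exact ones. Let $\mathcal F$ be a finite-dimensional vector space with finitely many linear maps $S_i:\mathcal F\to\mathcal F$. Fix $0<\gamma\le10^{-3}$ and an integer $N\ge1$. A nonnegative symmetric bilinear form $\Gamma=\langle\cdot,\cdot\rangle$ on $\mathcal F$ is *admissible* if every $S_i$ is symmetric and $2\gamma I\le S_i\le I$ relative to $\Gamma$. Set $H_\Gamma=(\mathcal F/\ker\Gamma)\oplus\ell^2$, and let $S_i$ act as the identity on $\ell^2$.

An *adversary* holds an admissible form and a subspace $V\subset\mathcal F$. He may change the form at any time, provided it stays the same on $V\times V$. He serves two kinds of requests.

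(E) Given $x\in V$, he adds all $S_ix$ to $V$.

(S) Given $v\in V$ and $\lambda>0$ with $\sum\lambda_i=1$, he adds to $V$ a vector $y$ and all $S_iy$, where
$$\|S(\lambda)y-v\|\le\gamma^{4N}\|v\|,\qquad S(\lambda)=\sum\lambda_iS_i.\tag{2}$$

We use the $S_i$ as Hessians, with linear terms taken from the initial $V$ and zero constant terms.

**Proposition 2.1.** *Given an adversary, one can answer any sequence of calls containing at most $N$ LQ problems so that the following holds.*

(a) *An evaluation causes one request* (E). *An LQ problem causes at most one request* (S), *with the same weight up to a factor.*

(b) *Let $\Gamma$ be any admissible form which agrees with the final form on $V$. There are a unitary identification of $H_\Gamma$ with $H$ and a self-adjoint $\Delta$, $\|\Delta\|\le\gamma$, for which all answers are exact for the Hessians $S_i+\Delta$.*

**Proof.** We identify $V$, modulo null vectors, isometrically with a subspace of $H$. The component of a queried vector orthogonal to the current $V$ is assigned to $\ell^2$, and later enlargements of $V$ are placed orthogonally to it. Hence we may assume that queried vectors lie in $V$.

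We keep a subspace $D\subset V$ with $S_iD\subset V$, and a self-adjoint $\Delta$ with range in $V$. Both are initially zero, and $\Delta$ is never changed on $D$. For an evaluation at $x$ we request (E), add $x$ to $D$, and answer using $S_i+\Delta$.

For an LQ problem normalize $\lambda$ and set $\tilde S=S(\lambda)+\Delta$. Inductively $\gamma I\le\tilde S\le2I$. Choose $x'\in D$ with $r=v-\tilde Sx'\perp D$. If $r=0$, answer $x'$. Otherwise scale so that $\|r\|=1$, and request (S) for $r$. Then $\|y\|\le1/\gamma$.

Choose $z\in D'=D+\mathbb Ry$ with $e=r-\tilde Sz\perp D'$. This $z$ minimizes the $\tilde S^{-1}$-norm of the residual over $D'$. Comparison with $y$ gives
$$\|e\|\le(2/\gamma)^{1/2}\bigl(\gamma^{4N}+\|\Delta\|/\gamma\bigr).$$
If $\|e\|\le\frac12$, then $\langle r,z\rangle=\langle\tilde Sz,z\rangle\ge\frac12\|\tilde Sz\|^2\ge\frac18$. Set
$$\Delta'=\Delta+\frac{e\otimes r+r\otimes e}{\langle r,z\rangle}.$$
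We have $\Delta'=\Delta$ on $D$ and $(S(\lambda)+\Delta')z=r$. Answer $x'+z$ and pass to $D',\Delta'$.

The norm of $\Delta$ grows by at most $16\|e\|$, and
$$\gamma^{4N}+\|\Delta\|+16\|e\|\le\gamma^{-3}\bigl(\gamma^{4N}+\|\Delta\|\bigr).$$
Thus $\|\Delta\|\le\gamma$ and $\|e\|\le\frac12$ throughout. Finally, extend the isometry from $V$ to all of $\mathcal F/\ker\Gamma$, orthogonally to the components assigned to $\ell^2$. $\square$

## 3. Lower Complexity Estimates

Let $N\ge m$ be an integer, and set
$$h=\lfloor m/10\rfloor,\qquad b=\lceil\log_2m\rceil,\qquad J=N^6,\qquad B=N^A.$$
Fix an integer $k$ with $2\le k\le m/(10b)$, and set
$$d=kb+2h,\qquad\gamma=B^{-8k},\qquad\rho_s=B^{-3s-3}.$$
We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le N^CY$ with an absolute constant $C$ independent of $A$. The constant $A$ is chosen larger than all the exponents which occur in this way. Then $m$ is taken sufficiently large. In particular, $\gamma^{4N}\ge2^{-N^3}$.

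The first lemma hides $b$ signs from $h$ matrix–vector products.

**Lemma 3.1.** *Let vectors $v_1,\dots,v_h\in\mathbb R\times\mathbb R^b\times\mathbb R^{2h}$ be presented one at a time. Starting from $U_0=0$ and $W^0=0$, one can respond to $v_i$ with a subspace $U_i\supset U_{i-1}+\mathbb Rv_i$ and a symmetric matrix $W^i$ equal to $W^{i-1}$ on $U_{i-1}$, so that the following holds. For every $\sigma\in\{\pm1\}^b$ there is a symmetric $W$, equal to $W^h$ on $U_h$, such that*
$$\min_\xi\langle W(u,t,\xi),(u,t,\xi)\rangle=\eta\,(u^2+|t-2u\sigma|^2),\qquad\|W^{-1}\|\lesssim1,\tag{3}$$
*where $\eta^{-1}=(h+1)(4b+2)$. All these matrices lie between $0$ and $5I$.*

**Proof.** We keep an isometry $E_i:\mathbb R^{b+1}\to U_i^\perp$, with $E_0$ the coordinate inclusion. Given $v_i$, choose a unit vector $p_i\in\mathbb R^{b+1}$ and orthonormal vectors $u_i,u_i'$ orthogonal to $U_{i-1}+\operatorname{ran}E_{i-1}$, such that
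$$v_i\in U_i:=U_{i-1}+\operatorname{span}(E_{i-1}p_i,u_i).$$
Each step uses two new dimensions, so this is possible. Set
$$w_i=E_{i-1}p_i-u_i',\qquad E_i=E_{i-1}-w_ip_i^T,\qquad W^i=W^{i-1}+w_iw_i^T+u_iu_i^T.$$

Let $Z^{-1}$ be the matrix of the quadratic form on the right in (3). Its eigenvalues lie between $\eta/(4b+2)$ and $\eta(4b+2)$, so $Z\ge(h+1)I$ and $\|Z\|\lesssim1$. Set
$$T=\Bigl(Z-\sum p_ip_i^T\Bigr)^{-1}\le I,\qquad W=W^h+E_hTE_h^T.$$
The vectors $E_{i-1}p_i$, $u_i$ and the columns of $E_h$ form an orthonormal basis. The $u_i'$ are orthonormal too. Hence $\sum w_iw_i^T\le4I$ and $0\le W^i\le W\le5I$.

Since $E_i=E_h+\sum_{j>i}w_jp_j^T$, the vectors $w_j,u_j$ and the columns of $E_h$ also form a basis. Computing in this basis, we get
$$E_i^TW^{-1}E_i=T^{-1}+\sum_{j>i}p_jp_j^T\le Z,\qquad u_i^TW^{-1}u_i=1.$$
Thus $\operatorname{tr}W^{-1}\lesssim1$. For $i=0$ we have $E_0^TW^{-1}E_0=Z$, which is the equality in (3). $\square$

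We now describe the functions. Write the elements of $\Omega=\mathbb R^{1+d}$ as
$$\omega=(\omega_0,t_1,\dots,t_k,\theta),\qquad t_s\in\mathbb R^b,\quad\theta\in\mathbb R^{2h}.$$
The index of the $l$th coordinate of $t_s$ is denoted by $(s,l)$.

A *node* of depth $s\le k$ is a word $\nu=(\sigma_1,\dots,\sigma_s)$ with $\sigma_r\in\{\pm1\}^b$. Its children are its one-letter extensions. Each node has a *long chain* with entries $x_1,\dots,x_{sJ+1}\in\Omega$, and a *short chain* of the same kind in which $x_{sJ+1}=0$. Let $\mathcal F$ be the direct sum of all chains.

Give each chain $\tau$ a nonnegative quadratic form $\Gamma_\tau$ on $\Omega$. The sum of $\Gamma_\tau(x_i)$ over all chains and positions defines a form $\Gamma$ on $\mathcal F$. Define operators $R_0$ and $R_j^\pm$, $1\le j\le d$, by listing the contributions of a chain $\tau$ of the node $(\sigma_1,\dots,\sigma_s)$ to their quadratic forms.

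- The last entry contributes $B^{-2s-2}\Gamma_\tau(x_{sJ+1})$ to $R_0$.
- Let $i=(r-1)J+i'$, where $1\le r\le s$ and $1\le i'\le J$. Let $j=(r,l)$ with $l\equiv i'\pmod b$. Position $i$ contributes
$$B^{1-2r}\Gamma_\tau(x_i-x_{i+1})\ \text{ to }R_j^{\sigma_{r,l}},\qquad B^{1-2r}\Gamma_\tau(x_i)\ \text{ to }R_j^{-\sigma_{r,l}}.$$

For the coordinates $j$ of $\theta$ we have $R_j^\pm=0$. On each chain these operators are scalar tridiagonal matrices independent of $\Gamma$. Every such $\Gamma$ is admissible for the operators $S=R+2\gamma I$.

For $0\le j\le d$, let $a_j\in\mathcal F$ have the $j$th unit vector of $\Omega$ in the first position of every nontrivial chain, and zeros elsewhere. Set
$$\varphi_0(x)=\tfrac12\langle R_0x,x\rangle+\langle a_0,x\rangle,\qquad\varphi_j^\pm(x)=\tfrac12\langle R_j^\pm x,x\rangle\pm\langle a_j,x\rangle,$$
$$\Psi=\varphi_0+\sum_{j=1}^d\max(\varphi_j^+,\varphi_j^-).$$

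We say that a weight $\lambda$ *opens* the node $(\sigma_1,\dots,\sigma_s)$ if
$$\lambda_{(s,l)}^{\sigma_{s,l}}>\lambda_{(s,l)}^{-\sigma_{s,l}},\qquad l=1,\dots,b.$$
A weight opens at most one child of any node.

**Lemma 3.2.** *Suppose that a normalized weight $\lambda$ does not open a node $\nu$ of depth $s\ge1$. Let $(s-1)J<p$ and $p'=p+2bN^3<sJ$. On a chain of $\nu$ or of a descendant of $\nu$, let $v$ vanish beyond position $p$. Let $y$ vanish beyond $p'$ and satisfy the first $p'$ equations of $S(\lambda)y=v$. Then (2) holds on this chain.*

**Proof.** It is enough to consider scalar entries. For $p<i\le p'$ the equations have the form
$$g_{i-1}=g_i+\alpha_iy_i,\qquad g_i=\alpha_i'(y_i-y_{i+1}),\qquad\alpha_i,\alpha_i'>0.$$
The only nonzero entry of the residual is $-g_{p'}$. Since $\nu$ is not opened, $\alpha_i\ge\alpha_i'$ for at least one of any $b$ consecutive indices.

We may assume $y_{p'}\ge0$. Backward induction gives $y_i\ge0$ and $g_i\ge0$ for $p\le i\le p'$. Thus $g_{i-1}\ge g_i$, and $g_{i-1}\ge2g_i$ whenever $\alpha_i\ge\alpha_i'$. Consequently,
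$$g_{p'}\le2^{-2N^3}g_p\le2^{-2N^3}\|v\|/\gamma\le\gamma^{4N}\|v\|.\qquad\square$$

Next we choose the forms $\Gamma_\tau$. Fix a path $\nu_s=(\sigma_1,\dots,\sigma_s)$, $0\le s\le k$. For $s<k$ let $W_s$ be a final matrix from Lemma 3.1 with $\sigma=\sigma_{s+1}$. Let $n$ be $J$ plus the sum, over $\sigma\ne\sigma_{s+1}$, of the first index at which $\sigma$ differs from $\sigma_{s+1}$. This number depends only on $J$ and $b$, and $n\lesssim1$.

Starting from $\theta_{-1}=0$, define for $s=0,\dots,k-1$
$$\begin{aligned}
\Phi_s\omega&=(\rho_s\omega_0,\ \rho_st_{s+1},\ \theta-\omega_0\theta_{s-1}),\\
F_s(\omega)&=B^{-s}\Bigl(|\Phi_s\omega|^2+\sum_{r>s+1}\rho_{r-1}^2|t_r|^2\Bigr),\\
G_s(\omega)&=B^{-s}\langle W_s\Phi_s\omega,\Phi_s\omega\rangle,\\
P_s&=\sum_{r\le s}\bigl(B^{2r+2}G_r+nB^{2r+1}F_r\bigr).
\end{aligned}\tag{4}$$
Here $\theta_s$ minimizes $P_s$ over $\theta$ when $\omega_0=1$ and $t_r=\sigma_r$ for $r\le s+1$. The remaining $t_r$ do not affect it. Observe that $\Phi_s$ and $F_s$ are determined before $\sigma_{s+1}$ and $W_s$ are chosen.

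To *expand* $\nu_s$ means to assign

- $F_s$ to the short chain of each child of $\nu_s$;
- $G_s$ to the long chain of $\nu_s$;
- $F_{s-1}-2^bF_s-G_s$ to the short chain of $\nu_s$, if $s\ge1$.

For $s\ge1$ this only redistributes the form $F_{s-1}$ previously held by the short chain of $\nu_s$.

Start with zero forms and expand $\nu_0,\dots,\nu_{k-1}$. Call the result $\Gamma'$. Obtain $\Gamma''$ from $\Gamma'$ by moving $B^{-k}\rho_k^2\omega_0^2$ from the short chain of $\nu_k$ to its long chain.

**Proposition 3.1.** *All the forms just assigned are nonnegative. This remains true in the expansion of $\nu_s$ if $W_s$ is replaced by any matrix between $0$ and $5I$. For both $\Gamma'$ and $\Gamma''$ the function $\Psi$ has a minimizer of norm at most $1$. The two minimal values differ by $\frac12B^{-5k-4}$.*

**Proof.** Write $\theta=\theta_{s-1}+\rho_s\xi$. Since $\theta_{s-1}$ minimizes $P_{s-1}$ (with $P_{-1}=0$), the function minimized by $\theta_s$ equals, up to a constant,
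$$B^{s+2}\rho_s^2\bigl[\langle W_s(1,\sigma_{s+1},\xi),(1,\sigma_{s+1},\xi)\rangle+\langle M\xi,\xi\rangle\bigr],$$
where $M\ge0$ and $\|M\|\lesssim B^{-1}$. Let $\xi_s$ minimize the first term. By (3), $|\xi_s|\lesssim1$ and $(\theta_s-\theta_{s-1})/\rho_s=\xi_s+O^*(B^{-1})$. Summing the later increments, we obtain
$$(\theta_{k-1}-\theta_{s-1})/\rho_s=\xi_s+O^*(B^{-1}).\tag{5}$$
The estimate $|\theta_{s-1}-\theta_{s-2}|\lesssim\rho_{s-1}$ gives $F_s\lesssim B^{-1}F_{s-1}$. Since $G_s\le5F_s$ and $B^{-k}\rho_k^2\omega_0^2\le F_{k-1}$, all forms are nonnegative.

Set $\omega^*=(1,\sigma_1,\dots,\sigma_k,\theta_{k-1})$. By (5) its coordinates lie in $[-1,1]$. Hence
$$\Psi\ge\Lambda:=\varphi_0+\sum_j\Bigl(\frac{1+\omega_j^*}2\varphi_j^++\frac{1-\omega_j^*}2\varphi_j^-\Bigr).$$
We minimize $\Lambda$ chain by chain. Read the quadratic terms of $\Lambda$ along a chain up to and including the first term which involves an entry rather than a difference, or to the end if there is none. The entry $x_1$ is the sum of the arguments of these terms, and these arguments are independent variables. Each is optimally $-\omega^*$ divided by its coefficient. The remaining entries may be set to zero.

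We obtain a minimizer $x^*$ with entries $-c_{\tau,i}\omega^*$, where
$$c_\tau:=c_{\tau,1}\ge c_{\tau,2}\ge\dots\ge0$$
and $c_\tau$ is the sum of the reciprocal coefficients. Set $P=\sum_\tau c_\tau\Gamma_\tau$. Then
$$\Lambda(x^*)=-\tfrac12P(\omega^*),\qquad\langle a_j,x^*\rangle=-\tfrac12\,\partial_jP(\omega^*).\tag{6}$$

The chains of any child of $\nu_s$ and of its descendants have total form $F_s$. Hence the positions $sJ+1,\dots,(s+1)J$ of these chains contribute $nB^{2s+1}F_s$ to $P$ altogether. Therefore
$$P=P_{k-1}\ \text{ for }\Gamma',\qquad P=P_{k-1}+B^{-5k-4}\omega_0^2\ \text{ for }\Gamma''.\tag{7}$$

By (5), $F_r(\omega^*)\lesssim B^{-r}\rho_r^2$. At depth $r$ we have $c_\tau\lesssim B^{2r-1}$ for short chains and $c_\tau\lesssim B^{2r+2}$ for long ones. Thus
$$\sum_{\tau\text{ of depth }r}c_\tau^2\,\Gamma_\tau(\omega^*)\lesssim B^{-3r-1}.\tag{8}$$
In particular, $\|x^*\|\le1$.

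It remains to check that $\Psi(x^*)=\Lambda(x^*)$. If $j$ is a coordinate of $\theta$, then $\varphi_j^\pm(x^*)=0$ by (6). Let $j=(s+1,l)$ and $\sigma=\sigma_{s+1,l}$. By (3), the $l$th $t$-coordinate of $W_s(1,\sigma_{s+1},\xi_s)$ is $-\eta\sigma$. Only $G_s$ and $F_0,\dots,F_s$ depend on $\omega_j$. Hence (4)–(7) give
$$\sigma\langle a_j,x^*\rangle=B^{-5s-4}\bigl(\eta+O^*(B^{-1})\bigr).$$
Only chains of depth greater than $s$ enter $R_j^\pm$, so (8) gives $\langle R_j^\pm x^*,x^*\rangle\lesssim B^{-5s-5}$. We conclude that $\varphi_j^\sigma(x^*)>\varphi_j^{-\sigma}(x^*)$. The result follows by (6), (7). $\square$

**Proposition 3.2.** *Let $V$ initially be spanned by $a_0,\dots,a_d$. In each of the following two cases there is an adversary who serves any $N+1$ requests:*

(a) *at most $(k-1)h$ requests are of type* (S);

(b) *the requests of type* (S) *contain at most $k-1$ different weights.*

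*At the end there are a path and matrices $W_s$ for which both $\Gamma'$ and $\Gamma''$ agree with his form on $V$.*

**Proof.** Call a set of chains *masked beyond $p$ modulo a subspace $\hat U\subset\Omega$* if, modulo $\hat U$, each $x\in V$ has the same entries on all these chains and vanishes there beyond position $p$. We omit $\hat U$ when it is zero. On a masked set we may add to the $\Gamma_\tau$ any forms whose sum is zero and whose kernels contain $\hat U$. This does not change $\Gamma$ on $V\times V$.

Let $\mathcal T(\nu)$ be the set of chains of $\nu$ and its descendants. Let $p$ be a counter which starts at $1$ and grows by $2bN^3+1$ with each request. It stays below $J-1$. Before the first request, choose $\sigma_1$ and $W_0$ as in Lemma 3.1, with arbitrary vectors, and expand $\nu_0$.

(a) Stage $s$, $1\le s<k$, begins with $\mathcal T(\nu_s)$ masked beyond $(s-1)J+p$. Start the procedure of Lemma 3.1, and expand $\nu_s$ with the current matrix of that procedure in place of $W_s$. With $U$ its current subspace, set $\hat U=\Phi_s^{-1}(U)$. We maintain two properties.

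1. The two chains of $\nu_s$ are masked beyond $(s-1)J+p$ modulo $\hat U$.
2. If a child $\nu$ of $\nu_s$ has not been opened during this stage, then $\mathcal T(\nu)$ is masked beyond $sJ+p$.

Within each of these sets the tridiagonal matrices coincide on the relevant positions. Thus a request (E) preserves both properties.

Consider a request (S). On the two chains of $\nu_s$, work modulo $\hat U$ and solve the first $(s-1)J+p$ equations with all later entries zero. The residual has at most one nonzero entry, the same on both chains. Let $\omega\in\Omega$ represent it. Present $\Phi_s\omega$ to the procedure of Lemma 3.1 and update the two forms accordingly, as property 1 permits. Modulo the enlarged $\hat U$, the exact solution now coincides with the truncated one.

Let $y$ be the truncated solution of Lemma 3.2 on every $\mathcal T(\nu)$ for which the child $\nu$ is still unopened. Let it be the exact solution on all other chains. Then (2) and both properties hold.

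After $h$ requests (S), at most $h<2^b$ children have been opened. Choose an unopened child as $\nu_{s+1}$, and pass to the corresponding final matrix $W_s$. This ends the stage. If the requests stop early, complete the remaining stages by presenting arbitrary vectors. At the end $\mathcal T(\nu_k)$ is masked, so $\Gamma'$ and $\Gamma''$ agree on $V$.

(b) Leave $\nu_s$ unexpanded, and keep $\mathcal T(\nu_s)$ masked by Lemma 3.2, until a request arrives whose weight opens $\nu_s$. Before serving it, choose a child $\nu_{s+1}$ opened by none of the weights seen so far, including this one. This is possible since $k<2^b$. Choose a corresponding $W_s$, expand $\nu_s$, and continue with $\nu_{s+1}$.

Each such transition requires a new weight. Hence $\nu_k$ is never opened, and we finish as in (a). $\square$

**Theorem 3.1.** *There are absolute constants $c,C,m_0>0$ with the following property. Let $N\ge m\ge m_0$ and $L\ge C\ln N$, and set*
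$$K=\min\Bigl\{\frac{L}{\ln N},\frac{m}{\ln m}\Bigr\}.$$
*Suppose that a method performs the task of Section 2 for every problem (1), using at most $N$ calls. Then on some problem it solves at least $cmK$ LQ problems, and on some problem it uses at least $cK$ different weights.*

**Proof.** Take
$$k=\min\{\lfloor L/(17A\ln N)\rfloor,\ \lfloor m/(10b)\rfloor\}.$$
Then $k\ge2$ for suitable $C,m_0$, and $\beta_0\varepsilon\le\gamma^2$. Rescaling the cost, we may assume $\beta_0=\gamma$ and $\varepsilon\le\gamma$.

Let $\tilde\varphi_0,\tilde\varphi_j^\pm$ be the functions on $H_\Gamma$ with the linear terms of $\varphi_0,\varphi_j^\pm$ and with the Hessians $S+\Delta$ of Proposition 2.1. Set $\zeta^0=(2/\gamma,\dots,2/\gamma)\in\mathbb R^d$. On $H_\Gamma\oplus\mathbb R^d$ consider the problem
$$\tilde\varphi_0(x)+\sum_j\zeta_j\to\min,\qquad\tilde\varphi_j^\pm(x)\le\zeta_j,\qquad|\zeta-\zeta^0|^2\le4|\zeta^0|^2.\tag{9}$$
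Since $2d<m$, we can repeat the last constraint to obtain exactly $m$ constraints. The assumptions on (1) are satisfied.

At the strictly feasible point $(0,\zeta^0)$ the gradient of $f_\gamma$ is $(\gamma a_0,0)$, and its Hessian dominates the form $\gamma^2\|x\|^2$. The Newton decrement is therefore at most $\|a_0\|$. Since $\|a_0\|\lesssim\rho_0$, it is less than $\frac13$.

For $\Gamma'$ and $\Gamma''$, the Hessians of the $\tilde\varphi$ exceed those of the $\varphi$ on $\mathcal F$ by operators between $\gamma I$ and $3\gamma I$. The summand $\ell^2$ carries no linear terms. By Proposition 3.1 the optimal value of (9) lies in $[\min\Psi,\min\Psi+m\gamma]$. Hence the two optimal values differ by at least
$$\tfrac12B^{-5k-4}-m\gamma>\varepsilon.$$

Suppose that the method never solves more than $(k-1)h$ LQ problems, or never uses more than $k-1$ weights. Answer the $\zeta$-part of its calls directly, and the $x$-part by Propositions 2.1 and 3.2. Every initial segment of this run is exact for some problem (9), so the assumed bounds apply to it. Add an evaluation at the output.

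The output and its cost are then the same for the problems built from $\Gamma'$ and $\Gamma''$. This cost cannot lie between the optimal value and the optimal value plus $\varepsilon$ for both of them. $\square$

## 4. A Path-Following Algorithm Attaining the Estimates

In this section $m\ge2$ and all weights have $\lambda_0=1$. Write
$$s_i=-q_i,\qquad|x|_i^2=\langle Q_ix,x\rangle,\qquad\|x\|_\lambda^2=\langle Q(\lambda)x,x\rangle.$$
Let $x(\lambda)$ minimize $\sum_{i=0}^m\lambda_iq_i$, and let $g(\lambda)$ be the minimal value. The function $g$ is concave and $\partial_ig=q_i(x(\lambda))$.

Call $\lambda$ *$\mu$-central* if, with $x=x(\lambda)$,
$$\lambda_is_i(x)\ge\mu\quad(1\le i\le m),\qquad\sum_{i=1}^m\lambda_is_i(x)\le2m\mu.$$
The algorithm does not know such a weight exactly. It keeps a weight $\lambda^\circ$ and a point $\bar x$ such that, for some $\mu$-central $\lambda$,
$$\lambda^\circ/3\le\lambda\le3\lambda^\circ,\qquad\|\bar x-x(\lambda)\|_\lambda^2\le\mu.\tag{10}$$
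Set $\mu'=\mu/\sqrt m$ and $\kappa=1/(12\sqrt m)$. Let $\lambda'$ minimize
$$\psi(\lambda)=-g(\lambda)-\mu'\sum_{i=1}^m\ln\lambda_i$$
subject to $\lambda\ge\kappa\lambda^\circ$, and let $x'=x(\lambda')$. The minimum exists by strict feasibility.

**Proposition 4.1.** *Under (10), the weight $\lambda'$ is $\mu'$-central, $\lambda'\le12m\lambda^\circ$, and $\|\bar x-x'\|_{\lambda'}^2\le24m\mu$.*

**Proof.** Let $x=x(\lambda)$, and let $s_i,s_i'$ be the slacks at $x,x'$. Set $G=\sum\lambda_is_i$ and $G'=\sum\lambda_i's_i'$, with sums over $i\ge1$. The minimizing properties of $x$ and $x'$ give
$$\tfrac12\|x-x'\|_{\lambda+\lambda'}^2+\sum(\lambda_is_i'+\lambda_i's_i)=G+G'.\tag{11}$$
The optimality conditions for $\lambda'$ say that $\lambda_i's_i'\ge\mu'$, with equality unless $\lambda_i'=\kappa\lambda_i^\circ\le3\kappa\lambda_i$. By (11),
$$G'\le m\mu'+3\kappa(G+G'),$$
whence $G'\le2m\mu'$. Now (11) yields $\lambda'\le4m\lambda$ and $\|x-x'\|_{\lambda'}^2\le8m\mu$. The result follows by (10). $\square$

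**Proposition 4.2.** *Suppose that $\lambda'\le12m\lambda^\circ$. From any $\bar x$ one can find, with $O(m)$ calls and using only the weight $\lambda^\circ$, a point $\bar x^+$ and a weight $\bar\lambda\ge\kappa\lambda^\circ$ such that*
$$4\bigl(\psi(\bar\lambda)-\psi(\lambda')\bigr)+\|\bar x^+-x'\|_{\lambda'}^2\le\frac{\|\bar x-x'\|_{\lambda'}^2}{4\sqrt m}.\tag{12}$$

**Proof.** Compute $u_i=Q(\lambda^\circ)^{-1}\nabla q_i(\bar x)$ for $0\le i\le m$, and set $u(\lambda)=\sum\lambda_iu_i$. Give $H^{m+1}$ the semi-inner product
$$(z,w)=\sum\lambda_i^\circ\langle Q_iz_i,w_i\rangle$$
with seminorm $|z|$, and embed $H$ as the diagonal. Its orthogonal complement is $Z=\{z:\sum\lambda_i^\circ Q_iz_i=0\}$. The projection onto the diagonal,
$$\Pi z=Q(\lambda^\circ)^{-1}\sum\lambda_i^\circ Q_iz_i,$$
costs one LQ problem.

For $z\in Z$ and weights in the box $\kappa\lambda^\circ\le\lambda\le12m\lambda^\circ$, set
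$$c(\lambda)=-\sum\lambda_iq_i(\bar x)-\mu'\sum\ln\lambda_i,\qquad F(\lambda,z)=c(\lambda)+\sum\frac{(\lambda_i^\circ)^2}{2\lambda_i}|z_i-u(\lambda)|_i^2.$$
The function $F$ is jointly convex. Its gradient in $z$ is $\xi-\Pi\xi$, where $\xi_i=(\lambda_i^\circ/\lambda_i)(z_i-u(\lambda))$. This gradient vanishes at the point of $Z$ given by
$$z_i(\lambda)=(\lambda_i/\lambda_i^\circ)(x(\lambda)-\bar x)+u(\lambda),$$
where $F=\psi(\lambda)$. Set $e=x'-\bar x$ and $z^*=z(\lambda')$. Since $z^*$ is the projection of $((\lambda_i'/\lambda_i^\circ)e)_i$ onto $Z$, we have $|z^*|^2\le12m\|e\|_{\lambda'}^2$.

The function $\Phi(z)=\min_\lambda F(\lambda,z)$ is convex, with minimum $\psi(\lambda')$. Its gradient is $\kappa^{-1}$-Lipschitz, because each $F(\lambda,\cdot)$ has Hessian at most $\kappa^{-1}$.

Apply $T=100m$ steps of Nesterov's method to $\Phi$, starting from $0$. By [10, Theorem 2], whose proof is independent of dimension, it produces search points $z^t$, convex coefficients $\alpha_t$, and a point $\hat z$ such that
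$$\Phi(\hat z)\le\sum_t\alpha_t\bigl[\Phi(z^t)+(\nabla\Phi(z^t),z-z^t)\bigr]+\vartheta|z|^2,\qquad z\in Z,\tag{13}$$
where $\vartheta=2/(\kappa T^2)$.

All components of the iterates lie in the span of the $u_i$ and of the projections computed so far. Evaluations at $0$ and at these vectors determine the $Q_i$ on this span. Thus a step costs one LQ problem, one evaluation, and the minimization of a known convex function of $m$ variables.

Let $\lambda^t$ be the minimizing weight at $z^t$, and $\xi^t$ the corresponding tuple. The function
$$c(\lambda)+(\xi^t,z^t-u(\lambda))-\tfrac12\sum\lambda_i|\xi_i^t|_i^2$$
is a convex minorant of $F(\cdot,z^t)$ tangent at $\lambda^t$. Hence $\lambda^t$ also minimizes it on the box, and its value at $\lambda'$ is at least $\Phi(z^t)$.

Insert this in (13), with $z=z^*+w$ and $\bar\xi=\sum\alpha_t\xi^t$. Using $\psi(\lambda')=c(\lambda')+\frac12\|e\|_{\lambda'}^2$ and convexity, we get
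$$\Phi(\hat z)-\psi(\lambda')+\tfrac12\sum\lambda_i'|\bar\xi_i-e|_i^2\le(\bar\xi,w)+2\vartheta|w|^2+2\vartheta|z^*|^2.$$
Set $\bar e=\Pi\bar\xi$ and take $w=-(\bar\xi-\bar e)/(4\vartheta)$. Then
$$\Phi(\hat z)-\psi(\lambda')+\tfrac12\sum\lambda_i'|\bar\xi_i-e|_i^2+\frac{|\bar\xi-\bar e|^2}{8\vartheta}\le24\vartheta m\|e\|_{\lambda'}^2.$$
On the other hand,
$$\|\bar e-e\|_{\lambda'}^2\le2\sum\lambda_i'|\bar\xi_i-e|_i^2+24m|\bar\xi-\bar e|^2.$$
Let $\bar x^+=\bar x+\bar e$, and let $\bar\lambda$ be the minimizing weight at $\hat z$, so that $\psi(\bar\lambda)\le\Phi(\hat z)$. Since $96\vartheta m\le1/(4\sqrt m)$, we arrive at (12). $\square$

**Theorem 4.1.** *For $m\ge2$ and $L\ge0$ there is a method which performs the task of Section 2 with $O(m(1+L/\ln m))$ calls and $O(1+L/\ln m)$ different weights.*

**Proof.** Start with $\mu=1/\beta_0$, $\bar x=x_0$, and $\lambda_i^\circ=\mu/s_i(x_0)$. Let $x$ minimize $f_{\beta_0}$. The weight $\lambda_i=\mu/s_i(x)$ is $\mu$-central, and $x=x(\lambda)$.

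The distance to the minimizer of a self-concordant function, measured in the local norm at a point with decrement $\delta<1$, is at most $\delta/(1-\delta)$ [9, Theorem 4.1.13]. Here this is at most $\frac12$. Hence $s_i(x)/s_i(x_0)\in[\frac38,\frac32]$ and $\|x-x_0\|_{\lambda^\circ}^2\le\mu/4$, so (10) holds.

An outer iteration applies Proposition 4.2 four times in succession. By Proposition 4.1, the left side of (12) is then at most $\mu'/10$. Optimality of $\lambda'$ and concavity of $g$ give
$$\psi(\bar\lambda)-\psi(\lambda')\ge\mu'\sum(r_i-1-\ln r_i),\qquad r_i=\bar\lambda_i/\lambda_i'.$$
Thus all $r_i$ lie in $[\frac13,3]$. With $\lambda^\circ=\bar\lambda$, condition (10) is restored for $\mu'$, and its second bound improves to $\mu'/10$.

Perform at least one outer iteration, and stop when $3m\mu\le\varepsilon$. This takes $O(1+L/\ln m)$ outer iterations. Finally compute
$$Y=\operatorname{span}\{Q(\lambda^\circ)^{-1}\nabla q_i(\bar x):0\le i\le m\}$$
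and solve (1) on $\bar x+Y$, which needs $O(m)$ calls.

To check the accuracy, let $x=x(\lambda)$ for the current $\mu$-central weight. Let $y$ be the $Q(\lambda^\circ)$-orthogonal projection of $x-\bar x$ onto $Y$. The functionals $\nabla q_i(\bar x)$ take the same values on $y$ and $x-\bar x$. Therefore
$$q_i(\bar x+y)\le q_i(x)+\frac{\|x-\bar x\|_{\lambda^\circ}^2}{2\lambda_i^\circ}\le q_i(x)+\frac{\mu}{2\lambda_i},\qquad0\le i\le m.$$
So $\bar x+y$ is feasible, and its cost is within $3m\mu$ of the minimum. $\square$

**Corollary 4.1.** *Fix $a\ge3$. There is a constant $C_a$ such that the following holds for all large $m$ and $C_a\ln m\le L\le m$. Among methods making at most $m^a$ calls, the least worst-case number of LQ problems is of order $mL/\ln m$. The least worst-case number of different weights is of order $L/\ln m$. The implied constants depend only on $a$.*

**Proof.** Combine Theorem 3.1 for $N=\lceil m^a\rceil$ with Theorem 4.1. $\square$

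## 5. Example

Consider the control problem of [6], in which
$$q_i(y,u)=\frac12\int_0^T\bigl(y^TQ_i(t)y+u^TR_i(t)u\bigr)\,dt+b_i,\qquad\dot y=A(t)y+B(t)u,$$
with $y(0)$ fixed and $Q_i(t),R_i(t)$ continuous and positive definite. Here $H$ is the space of trajectories with zero initial state. An LQ problem with weight $\lambda$ is solved by means of the Riccati equation
$$\dot K+KA+A^TK+KB\Bigl(\sum\lambda_iR_i\Bigr)^{-1}B^TK-\sum\lambda_iQ_i=0,\qquad K(T)=0,$$
followed by one backward and one forward linear differential equation. Only the linear equations depend on the linear term.

For $L\ge\ln m$, the short-step algorithm of [6] integrates $O(\sqrt m\,L)$ Riccati equations and $O(m^{3/2}L)$ linear equations. The algorithm of Theorem 4.1 integrates $O(L/\ln m)$ and $O(mL/\ln m)$ of them, respectively. Under the conditions of Corollary 4.1, a deterministic algorithm can do better only by using properties of the control problem which the abstract formulation (1) does not contain.

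## 6. Concluding Remarks

We have determined, up to constant factors, the number of LQ problems and of different weights needed for problem (1). The result holds for deterministic methods with polynomially many calls, for large $m$ and $C\ln m\le L\le m$. The constants have not been optimized, and the cost of the finite-dimensional convex subproblems in Section 4 is not counted.

Our lower bound does not cover randomized methods or methods which exploit a fixed state dimension. For $L>m$ it remains of order $m^2/\ln m$, and we do not claim that it is sharp there.
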